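# Exact Orders of the Bellman Residual for Normalized Advantage Functions under Control Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized advantage functions (NAF) model the Q-function as a quadratic in the action. For control-affine problems discretized with step $h$, Plaksin and Martyanov proved that a bounded variant of NAF attains a uniform Bellman residual $o(h)$ if the value function is continuously differentiable. We study how small this residual can be. Assume smooth data, a box of controls, a diagonal quadratic control cost, and a value function with locally Lipschitz gradient. We prove that the residual $O(h^{7/3})$ is then always attainable, and that this order is exact in two of Plaksin and Martyanov's own problems. More generally, if optimal trajectories spend time $O(\varepsilon^\theta)$, $\theta\in[0,1]$, within $\varepsilon$ of a saturation threshold, then polynomials of degree $d\ge2$ in the action attain the order $h^{1+2d/(d+1-\theta)}$. A matching lower bound holds if one trajectory has a nondegenerate contact of the corresponding order with a threshold and the control directions are locally constant. For a controlled harmonic oscillator, the exact order for quadratic functions is $h^{13/5}$.

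## 1 Introduction

Q-learning (Watkins & Dayan, 1992) searches for a function of the state and action that nearly satisfies the Bellman optimality equation. Every update maximizes this function over actions, which is expensive when actions are continuous. The NAF algorithm (Gu et al., 2016) makes the maximization easy by allowing only functions that are quadratic in the action. As a result, the Bellman equation generally has no exact solution in the family, however large the neural networks are.

Plaksin & Martyanov (2022) studied this error for optimal control problems discretized with step $h$. They gave an example in which every NAF function has residual greater than $h/8$. They also introduced a larger quadratic family, bounded NAF, which attains $o(h)$ when the value function is continuously differentiable. Their results give neither a rate nor a lower bound for this family.

An action moves the next state by $O(h)$, so Taylor's formula suggests a best residual of order $h^3$. We show that saturation of the control can make this prediction false, even for linear dynamics and quadratic costs. We work with smooth data, box constraints, a diagonal control cost, and a value function with locally Lipschitz gradient.

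First, we construct bounded NAF functions with residual $O(h^{7/3})$. Better rates follow under a margin condition or for polynomials of higher degree (Theorem 1). Second, we prove matching lower bounds under a local contact condition that includes constancy of the control directions (Theorem 2). These bounds allow nonlinear dynamics and arbitrary continuous dependence of the Q-function on the state. Third, we show that fixing the quadratic coefficient to the control cost limits the residual to order $h^2$ as soon as the value function is not affine along a locally constant control direction (Theorem 3). Finally, we compute the exact orders in several problems and obtain infinitely many different exponents in $[7/3,3]$ (Theorem 4).

## 2 Background

Let $U\subset\mathbb R^m$ be the action set, and let the state consist of a time $t\in[0,T)$ and a vector $x\in\mathbb R^n$. The bounded NAF family $\mathbb Q$ consists of the functions

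$$Q(t,x,u)=V-(u-\tilde\mu)^TP(u-\tilde\mu)+\min_{u'\in U}(u'-\tilde\mu)^TP(u'-\tilde\mu),$$

where $V$, $\tilde\mu$, $P$ depend continuously on $(t,x)$ and $P$ is positive definite. Equivalently, $Q$ is continuous and is a quadratic polynomial in $u$ with negative definite Hessian. The original NAF family is obtained by requiring $\tilde\mu\in U$.

To see what higher degrees can add, denote by $\mathbb Q_d$ the family of all continuous functions $Q(t,x,u)$ that are polynomials of degree at most $d$ in $u$. No concavity is required, and $\mathbb Q\subset\mathbb Q_2\subset\mathbb Q_3\subset\cdots$.

## 3 Problem Statement

Put

$$F(t,x,u)=f(t,x)+g(t,x)u,\qquad L(t,x,u)=q(t,x)+u^Tr(t,x)u.$$

The value function $V_*(t,x)$ is the supremum of

$$\sigma(x(T))-\int_t^TL(\tau,x(\tau),u(\tau))\,d\tau,\qquad \dot x=F(\tau,x,u),\quad x(t)=x,$$

over measurable controls with values in $U$. **The following assumptions are in force throughout.**

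**(A1)** The functions $f,g,q,r,\sigma$ are infinitely differentiable. We have $U=\prod_{j=1}^m[\alpha_j,\beta_j]$ with $\alpha_j<\beta_j$, and $r=\mathrm{diag}(r_1,\dots,r_m)$ with $r_j>0$. Moreover, $\|F(t,x,u)\|\le c_{fg}(1+\|x\|)$ for $u\in U$.

**(A2)** $V_*$ is continuously differentiable on $[0,T]\times\mathbb R^n$, and its gradient in $x$, denoted $\nabla V_*$, is locally Lipschitz in $(t,x)$.

Let $h=T/k$ and $t_i=ih$. The family of balls

$$S_R(t)=\{x:\|x\|\le(1+R)e^{c_{fg}t}-1\}$$

is forward invariant under both the differential equation and its Euler scheme. For an initial state $z$, write $S(t)=S_{\|z\|}(t)$ and $S=\{(t,x):x\in S(t)\}$.

Given $Q$, put $V_i(x)=\max_{u\in U}Q(t_i,x,u)$ for $i<k$, and $V_k=\sigma$. The quantity estimated by Plaksin & Martyanov (2022) is the **Bellman residual**

$$\rho_k(Q)=\max_{0\le i<k,\ x\in S(t_i),\ u\in U}\big|Q(t_i,x,u)+hL(t_i,x,u)-V_{i+1}(x+hF(t_i,x,u))\big|.\tag{1}$$

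Our aim is to find the order of its infimum over each family as $k\to\infty$.

## 4 Orders of Approximation of the Q-Function

Let $g_j$ be the $j$-th column of $g$. Define the switching functions

$$s_j(t,x)=\frac{\langle g_j(t,x),\nabla V_*(t,x)\rangle}{2r_j(t,x)}.$$

The optimal feedback $u_*(t,x)$ is obtained by clipping each $s_j$ to $[\alpha_j,\beta_j]$. Denote by $X(\tau;t,x)$ the trajectory of this feedback through $(t,x)$. For $\theta\in[0,1]$ we introduce two conditions.

**Margin condition $(M_\theta)$.** There are $R>\|z\|$ and $C>0$ such that, for all $t\in[0,T]$, $x\in S_R(t)$, $j$, and $\varepsilon>0$,

$$\operatorname{meas}\big\{\tau\in[t,T]:\operatorname{dist}\big(s_j(\tau,X(\tau;t,x)),\{\alpha_j,\beta_j\}\big)\le\varepsilon\big\}\le C\varepsilon^\theta .$$

Condition $(M_0)$ always holds.

**Contact condition $(C_\theta)$.** After renumbering the controls and changing their signs if necessary, there is a point $(t_*,x_*)$ with an open convex neighborhood $\mathcal O\subset S$ such that:

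1. $s_1(t_*,x_*)=\beta_1$, and $s_j(t_*,x_*)\notin\{\alpha_j,\beta_j\}$ for $j\ne1$. For $t\ge t_*$ close to $t_*$,
$$|s_1(t,X(t;t_*,x_*))-\beta_1|\le C(t-t_*)^{1/\theta},$$
where the right-hand side is read as zero if $\theta=0$.
2. In $\mathcal O$, $g_j(t,x)=\gamma_j(t,x)e_j$ for every $j$, where $e_j$ are constant unit vectors and the scalar functions $\gamma_j$ do not vanish.
3. There is $b_0>0$ such that $|s_1(t,x+ae_1)-s_1(t,x)|\ge b_0|a|$ whenever both points lie in $\mathcal O$.

Put

$$\nu(d,\theta)=1+\frac{2d}{d+1-\theta}.$$

**Theorem 1.** Let $d\ge2$ and let $(M_\theta)$ hold. There is $C>0$ such that, for every sufficiently large $k$, some $Q\in\mathbb Q_d$ with negative definite Hessian in $u$ on $U$ satisfies

$$\rho_k(Q)\le Ch^{\nu(d,\theta)}.$$

For $d=2$ this function belongs to $\mathbb Q$. In particular, (A1) and (A2) alone imply $\inf_{\mathbb Q}\rho_k=O(h^{7/3})$.

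**Theorem 2.** Let $d\ge2$ and let $(C_\theta)$ hold. There is $c>0$ such that, for every sufficiently large $k$ and every $Q\in\mathbb Q_d$,

$$\rho_k(Q)\ge ch^{\nu(d,\theta)}.$$

Thus, under $(C_\theta)$ with $\theta<1$, no fixed degree reaches the order $h^3$. Under $(M_1)$ and $(C_1)$, every degree $d\ge2$ gives exactly $h^3$.

Informally, the exponent comes from two competing errors. Smoothing the value function at a scale $\delta$ violates the Bellman equation by $h\delta^2$. The smoothed function has derivatives of order $d+1$ of size $\delta^{1+\theta-d}$, so a polynomial fit over one step costs $h^{d+1}\delta^{1+\theta-d}$. The two errors agree at $\delta=h^{d/(d+1-\theta)}$. Theorem 2 shows that no other way of distributing the error over states and times improves the order.

The reward-based and gradient-based algorithms of Plaksin & Martyanov (2022) fix $P=hr$. Denote the subfamily of $\mathbb Q$ with this property by $\mathbb Q_{\rm fix}$.

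**Theorem 3.** We have $\inf_{\mathbb Q_{\rm fix}}\rho_k=O(h^2)$. Suppose that, in an open set $\mathcal O\subset S$, some column of $g$ is a nonvanishing scalar multiple of a constant unit vector $e$. Suppose also that $V_*$ is not affine on some segment in $\mathcal O$ that has fixed $t$ and is parallel to $e$. Then $\inf_{\mathbb Q_{\rm fix}}\rho_k\ge ch^2$ for some $c>0$ and all large $k$.

The lower bounds concern the uniform residual (1). They do not bound from below the loss of a greedy policy or a mean-square training loss. All proofs are in Appendix A.

## 5 Examples

We consider four problems, all with $q=0$. In the first three, $T=1$, $U=[-1,1]$, $r=1$, and $\sigma(x)=-\|x\|^2$.

The integrator is the problem that Plaksin & Martyanov (2022) used to separate NAF from bounded NAF. The target problem is their six-dimensional benchmark:

$$\dot x=(u_1,\ u_2,\ x_5,\ x_6,\ x_1-x_3,\ x_2-x_4),\qquad \sigma(x)=-x_1^2-x_2^2-(x_3-2)^2-(x_4-2)^2,$$

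with $T=10$, $U=[-1,1]^2$, and $r=0.001\,I$.

Table 1: Exact orders of the smallest residual of bounded NAF

| Problem | Dynamics | $z$ | $\theta$ | Order of $\inf_{\mathbb Q}\rho_k$ |
|---|---|---|---|---|
| Integrator | $\dot x=u$ | $2$ | $0$ | $h^{7/3}$ |
| Variable gain, $l=1,2,\dots$ | $\dot x=(1+(t-\frac12)^l)u$ | $2$ | $1/l$ | $h^{(7l-1)/(3l-1)}$ |
| Harmonic oscillator | $\dot x=(x_2,\,-x_1+u)$ | $(2,0)$ | $1/2$ | $h^{13/5}$ |
| Target problem | as above | $0$ | $0$ | $h^{7/3}$ |

**Theorem 4.** Each problem in Table 1 satisfies (A1), (A2), $(M_\theta)$, and $(C_\theta)$ with the indicated $\theta$. In each of them, as $k\to\infty$,

$$\inf_{\mathbb Q_{\rm fix}}\rho_k=\Theta(h^2),\qquad \inf_{\mathbb Q}\rho_k=\Theta(h^{\nu(2,\theta)}),\qquad \inf_{\mathbb Q_d}\rho_k=\Theta(h^{\nu(d,\theta)})\quad(d\ge2).$$

For the integrator, the original NAF has residual greater than $h/8$ for $k\ge4$ (Plaksin & Martyanov, 2022). Allowing $\tilde\mu$ to leave $U$ while fixing $P=hr$ gives the order $h^2$. Learning $P$ as well gives $h^{7/3}$, and degree $d$ gives $h^{3-2/(d+1)}$.

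## 6 Related Works

The closest work is Plaksin & Martyanov (2022), from which we take the setting, the residual, and the family $\mathbb Q$. Our assumptions are stronger than theirs. Under (A1) and (A2) their construction gives $O(h^2)$, which is the upper bound in Theorem 3. It lies in $\mathbb Q_{\rm fix}$, so it cannot reach the rates in Table 1. The fact that the advantage has order $h$ goes back to Baird (1994); see also Tallec et al. (2019). Sang et al. (2026) use the quadratic form of the limiting advantage for input-affine systems. We know of no earlier matching bounds for the best residual of quadratic or polynomial families in this setting.

Several of our tools have precedents. The corrector $W$ below integrates the Euler error density of Karlsson et al. (2014). Their expansion assumes a $C^2$ Hamiltonian and a $C^3$ value function, both of which can fail under saturation, so we prove the version we need. Mollification is standard in error estimates for Bellman equations (Barles & Jakobsen, 2007). Its quadratic cost here is a commutator estimate of the kind used by Constantin et al. (1994). Exponents containing $d/(d+1)$ are classical for difference schemes of order $d$ with nonsmooth data (Brenner et al., 1975). Those results concern a given linear scheme, whereas Theorem 2 covers all approximate solutions of a nonlinear equation within a family. Conditions similar to $(M_\theta)$ are used for bang-bang controls (Deckelnick & Hinze, 2012) and action gaps (Farahmand, 2011).

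## References

L. Baird. Reinforcement learning in continuous time: advantage updating. *IEEE ICNN*, 1994.

M. Bardi and I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

G. Barles and E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Math. Comp.* 76, 2007.

P. Brenner, V. Thomée, and L. B. Wahlbin. *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Lecture Notes in Math. 434, Springer, 1975.

P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165, 1994.

K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.* 51, 2012.

A. Farahmand. Action-gap phenomenon in reinforcement learning. *NIPS*, 2011.

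S. Gu, T. Lillicrap, I. Sutskever, and S. Levine. Continuous deep Q-learning with model-based acceleration. *ICML*, 2016.

J. Karlsson, S. Larsson, M. Sandberg, A. Szepessy, and R. Tempone. An a posteriori error estimate for symplectic Euler approximation of optimal control problems. arXiv:1407.8330, 2014.

A. Plaksin and S. Martyanov. Continuous deep Q-learning in optimal control problems: normalized advantage functions analysis. *NeurIPS*, 2022.

X. Sang, A. Abdelgawad, and R. Tron. Composable model-free RL for navigation with input-affine systems. arXiv:2602.12492, 2026.

C. Tallec, L. Blier, and Y. Ollivier. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.

C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.

## A Appendix

All estimates are made on bounded sets. Constants may depend on the problem and on $d$, but not on $k$, $\delta$, or $Q$. We take $k$ large, so that $h\le1$.

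Put $\mathcal H(t,x,p,u)=\langle F(t,x,u),p\rangle-L(t,x,u)$. For $\zeta=(t,x,p)$, let $H(\zeta)$ be its maximum over $U$ and $\hat u(\zeta)$ its maximizer. The coordinates of $\hat u$ are the clipped values of $\langle g_j,p\rangle/(2r_j)$, so $\hat u$ is locally Lipschitz. We have

$$\mathcal H(\zeta,u)\le H(\zeta)-c\|u-\hat u(\zeta)\|^2,\qquad u\in U,\tag{2}$$

$$0\le H(\zeta')-\mathcal H(\zeta',\hat u(\zeta))\le C\|\zeta-\zeta'\|^2.\tag{3}$$

Inequality (2) follows from strong concavity. For (3), the difference $\mathcal H(\cdot,\hat u(\zeta'))-\mathcal H(\cdot,\hat u(\zeta))$ is nonpositive at $\zeta$ and has Lipschitz constant $O(\|\zeta-\zeta'\|)$.

A continuously differentiable value function satisfies

$$\partial_tV_*+H(t,x,\nabla V_*)=0\tag{4}$$

(Bardi & Capuzzo-Dolcetta, 1997). Hence the trajectories $X(\tau)=X(\tau;t,x)$ are optimal. Along them, $p(\tau)=\nabla V_*(\tau,X(\tau))$ satisfies

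$$\dot X=F(\tau,X,\hat u),\qquad \dot p=-\mathcal H_x(\tau,X,p,\hat u),\qquad \hat u=\hat u(\tau,X,p).\tag{5}$$

Indeed, freeze the optimal open-loop control and view its payoff from time $\tau$ as a function of the state. This function touches $V_*(\tau,\cdot)$ from below at $X(\tau)$, so the two gradients agree there. The gradient of the payoff solves the adjoint equation.

Define

$$\omega(t,x,p)=-\tfrac12\big(\mathcal H_t+\langle\mathcal H_x,F\rangle\big)\Big|_{u=\hat u(t,x,p)},\qquad W(t,x)=\int_t^T\omega(\tau,X(\tau),p(\tau))\,d\tau .$$

By (A2), the optimal flow and $W$ are locally Lipschitz in $x$, uniformly in $t$.

Let $\eta=\eta_0*\eta_0$, where $\eta_0$ is a smooth even probability density supported in the ball of radius $1/2$. Write $\phi_\delta(x)=\int\phi(x+\delta y)\eta(y)\,dy$ and set

$$Z^\delta(t,\cdot)=\big(V_*(t,\cdot)+hW(t,\cdot)\big)_\delta+\sigma-\sigma_\delta .$$

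Then $Z^\delta(T,\cdot)=\sigma$.

**Lemma 1.** For $h\le\delta\le1$, $t\le T-h$, and $x\in S(t)$,

$$\Big|\max_{u\in U}\big[Z^\delta(t+h,x+hF(t,x,u))-hL(t,x,u)\big]-Z^\delta(t,x)\Big|\le Ch\delta^2 .$$

**Proof.** Since $\eta$ is even, $\nabla(\sigma-\sigma_\delta)=O(\delta^2)$, so this term contributes $O(h\delta^2)$. Let $Y=(V_*+hW)_\delta$ and

$$D(u)=Y(t+h,x+hF(t,x,u))-Y(t,x)-hL(t,x,u).$$

Put $p=\nabla V_*(t,x)$, $\bar u=u_*(t,x)$, and $\bar F=F(t,x,\bar u)$. Within distance $O(h)$ of $x$ we have $\nabla Y(t+h,\cdot)=p+O(\delta)$. By (2),

$$D(u)-D(\bar u)\le-ch\|u-\bar u\|^2+Ch\delta\|u-\bar u\|\le C'h\delta^2 .$$

It remains to prove $D(\bar u)=O(h\delta^2)$.

For $\|y\|\le1$ and $\tau\in[0,h]$, put $\xi_\tau=x+\delta y+\tau\bar F$ and $p_\tau=\nabla V_*(t+\tau,\xi_\tau)=p+O(\delta)$. By (4) and (3),

$$\begin{aligned}\frac d{d\tau}V_*(t+\tau,\xi_\tau)-L(t,x,\bar u)&=\mathcal H(t,x,p_\tau,\bar u)-\mathcal H(t+\tau,\xi_\tau,p_\tau,\bar u)+O(\delta^2)\\&=-\tau\mathcal H_t-\langle\mathcal H_x,\delta y+\tau\bar F\rangle+O(\delta^2),\end{aligned}$$

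with the derivatives taken at $(t,x,p,\bar u)$. Integrate in $\tau$ and against $\eta(y)$. The term linear in $y$ vanishes, so $V_*$ and $L$ together contribute $h^2\omega(t,x,p)+O(h\delta^2)$ to $D(\bar u)$.

Next, $X(t+h;t,\xi_0)=\xi_h+O(h\delta)$. The definition and Lipschitz continuity of $W$ give

$$W(t+h,\xi_h)-W(t,\xi_0)=-h\omega(t,x,p)+O(h\delta).$$

Thus $hW$ contributes $-h^2\omega(t,x,p)+O(h^2\delta)$. The two leading terms cancel, and $h^2\delta\le h\delta^2$. ∎

**Lemma 2.** Write $\Delta_v^2\phi(x)=\phi(x+v)-2\phi(x)+\phi(x-v)$. Under $(M_\theta)$, for $x\pm v\in S_R(t)$,

$$\|\Delta_v^2\nabla V_*(t,x)\|+|\Delta_v^2W(t,x)|\le C\|v\|^{1+\theta}.$$

**Proof.** Let $(X^0,p^0)$ and $(X^\pm,p^\pm)$ be the optimal solutions of (5) starting from $x$ and $x\pm v$ at time $t$. They stay within $C\|v\|$ of each other. Put

$$\xi=X^+-2X^0+X^-,\qquad \pi=p^+-2p^0+p^-,\qquad N=\|\xi\|+\|\pi\|.$$

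Let $E$ be the set of times $\tau$ at which some $s_j(\tau,X^0(\tau))$ is within $C_1\|v\|$ of $\alpha_j$ or $\beta_j$. Choose $C_1$ so large that, for $\tau\notin E$, the map $\hat u(\tau,\cdot,\cdot)$ is given by a single smooth formula on a ball containing all three points. By $(M_\theta)$, $\operatorname{meas}E\le C\|v\|^\theta$.

Let $G$ be $\omega$ or a right-hand side of (5), and let $G^0,G^\pm$ be its values along the three solutions. Taylor's formula outside $E$ and Lipschitz continuity on $E$ give

$$\int_t^{t'}\|G^+-2G^0+G^-\|\,d\tau\le C\int_t^{t'}N\,d\tau+C\|v\|^{1+\theta},\qquad t'\in[t,T].\tag{6}$$

Suppose the claimed estimate for $\nabla V_*$ holds at time $t'$ with a constant $K$. This is true for $t'=T$. The midpoint of $X^\pm(t')$ differs from $X^0(t')$ by $\xi(t')/2$, so

$$\|\pi(t')\|\le CK\|v\|^{1+\theta}+C\|\xi(t')\|.\tag{7}$$

Integrate $\xi$ forward from $\xi(t)=0$ and $\pi$ backward from $t'$. By (6) and (7),

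$$\max_{[t,t']}N\le C_2(t'-t)\max_{[t,t']}N+C(1+K)\|v\|^{1+\theta},$$

where $C_2$ does not depend on $K$. The estimate for $\nabla V_*$ therefore extends to all $t$ with $0\le t'-t\le1/(2C_2)$. Finitely many such steps cover $[0,T]$.

Now (7) holds at all times with a common $K$. Together with (6) and Gronwall's inequality, it gives $N\le C\|v\|^{1+\theta}$ on $[t,T]$. Taking $G=\omega$ in (6) proves the estimate for $W$. ∎

**Proof of Theorem 1.** Take $\delta=h^{d/(d+1-\theta)}\ge h$. For large $k$, the $\delta$-neighborhood of $S(t)$ lies in $S_R(t)$.

If $|\Delta_v^2\phi|\le C\|v\|^{1+\theta}$, then the derivatives of $\phi_\delta$ of order $l\ge2$ are $O(\delta^{1+\theta-l})$. To see this, put two derivatives on one factor $\eta_0$ and the others on the second factor. The second derivatives of $\eta_0$ are even and have integral zero. In the integral against them, $\phi(x+\delta y)$ can thus be replaced by $\frac12\Delta^2_{\delta y}\phi(x)$.

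Apply this to $\nabla V_*$ and $W$, using Lemma 2. On $S(t)$ we obtain

$$\|D_x^{d+1}Z^\delta\|\le C\big(\delta^{1+\theta-d}+h\delta^{\theta-d}+1\big)\le C'\delta^{1+\theta-d}.$$

Lipschitz continuity of $\nabla V_*$ and $W$ also gives $\|D^l_xZ^\delta\|\le C\delta^{2-l}$ for $2\le l\le d$.

For $x\in S(t_i)$, let $Q(t_i,x,\cdot)$ be the Taylor polynomial of degree $d$, at the center of $U$, of

$$u\mapsto Z^\delta(t_{i+1},x+hF(t_i,x,u))-hL(t_i,x,u).$$

The remainder on $U$ is at most $Ch^{d+1}\delta^{1+\theta-d}=Ch\delta^2$. By Lemma 1, $V_i=Z^\delta(t_i,\cdot)+O(h\delta^2)$ on $S(t_i)$ for $i<k$, and $V_k=Z^\delta(T,\cdot)$. Hence

$$\rho_k(Q)\le Ch\delta^2=Ch^{\nu(d,\theta)}.$$

On $U$, the Hessian of $Q$ in $u$ equals $-2hr+O\big(\sum_{l=2}^dh^l\delta^{2-l}\big)=-2hr+O(h^2)$. It is negative definite for large $k$.

Finally, extend $Q(t_i,\cdot,u)$ to $\mathbb R^n$ by projecting onto $S(t_i)$. Interpolate linearly in $t$, and keep $Q$ constant in time after $t_{k-1}$. The extension is continuous and preserves the degree, the sign of the Hessian, and the residual. ∎

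The next two lemmas describe an arbitrary function with small residual.

**Lemma 3.** If $\rho_k(Q)\le\rho$, then on $S(t_i)$,

$$|V_i-V_*(t_i,\cdot)-hW(t_i,\cdot)|\le T\rho/h+Ch^2.$$

**Proof.** Maximizing over $u$ in (1) gives

$$\Big|V_i(x)-\max_{u\in U}\big[V_{i+1}(x+hF(t_i,x,u))-hL(t_i,x,u)\big]\Big|\le\rho.\tag{8}$$

By Lemma 1 with $\delta=h$, the quantity $\max_{S(t_i)}|V_i-Z^h(t_i,\cdot)|$ grows by at most $\rho+Ch^3$ in each backward step. It vanishes for $i=k$. Since $\eta$ is even, $Z^h=V_*+hW+O(h^2)$, and the claim follows. ∎

**Lemma 4.** Let $g_j=\gamma e$ in an open set $\mathcal O\subset S$, where $e$ is a constant unit vector and $\gamma$ does not vanish. Let $K\subset\mathcal O$ be compact. Suppose that $Q$ is continuous, $Q+hL$ is a polynomial of degree at most $d$ in $u$ for some $d\ge1$, and $\rho_k(Q)\le\rho$. For large $k$ there are functions $V_i^e$, smooth along $e$, such that at all points $(t_i,x)\in K$,

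$$|V_i^e-V_i|\le C\rho,\qquad|\partial_e^{d+1}V_i^e|\le C\rho h^{-d-1}.$$

**Proof.** Let $u^c$ be the center of $U$. By the contraction principle, $x=x'+hF(t_{i-1},x',u^c)$ for some $x'=x+O(h)$. For large $k$ we have $(t_{i-1},x')\in\mathcal O$. Apply (1) at this point and vary only $u_j$. It follows that $a\mapsto V_i(x+hae)$ is within $\rho$ of a polynomial of degree at most $d$ on $[-c_1,c_1]$, where $c_1>0$ is uniform on $K$.

Choose a smooth function $\chi$ supported in $(-c_1,c_1)$, with integral one and vanishing moments of orders $1,\dots,d$. Put

$$V_i^e(x)=\int V_i(x+hae)\chi(a)\,da.$$

Both estimates follow because $\chi$ reproduces polynomials of degree at most $d$ and $\chi^{(d+1)}$ annihilates them. ∎

**Proof of Theorem 2.** We follow a weighted integral of $V_i$ along the contact trajectory. The polynomial form of $Q$ keeps this integral small, while saturation changes it in the same direction at every step.

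Put $\delta_0=h^{d/(d+1-\theta)}\ge h$. If the theorem fails, then along a sequence $k\to\infty$ there are $Q\in\mathbb Q_d$ with

$$\rho_k(Q)\le\rho:=\kappa h\delta_0^2,\qquad\kappa\to0.$$

Choose $\lambda\to\infty$ so slowly that $\kappa\lambda^{d-1}\to0$ and $\lambda\delta_0\to0$. Set $\delta=\lambda\delta_0$ and $\tau_k=c_0(\sqrt\lambda\,\delta_0)^\theta$, where $c_0>0$ is a small constant. Then

$$h=o(\delta),\qquad h=o(\tau_k),\qquad\rho=o(h\delta^2),\qquad\frac{\rho\,\delta^{d-1}}{h^{d+1}}=\kappa\lambda^{d-1}\delta_0^\theta=o(\tau_k).\tag{9}$$

Let $X(t)=X(t;t_*,x_*)$. On $[t_*,t_*+\tau_k]$ its graph stays in a fixed compact subset of $\mathcal O$. By item 1 of $(C_\theta)$, along this graph $s_1=\beta_1+o(\delta)$, and every other $s_j$ stays a fixed distance from its thresholds.

Below, $t_i$ ranges over the grid points of this interval. All estimates are uniform in $i$ and in $y$ from any fixed bounded set. Choose orthogonal coordinates $y=(y_1,y')$ with first axis $e_1$.

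*Step 1: rescaling.* Put $X_i=X(t_i)$, $p_i=\nabla V_*(t_i,X_i)$, $\bar u_i=u_*(t_i,X_i)$, and

$$\begin{aligned}w_i(y)&=\delta^{-2}\big[V_*(t_i,X_i+\delta y)-V_*(t_i,X_i)-\delta\langle p_i,y\rangle\big],\\ v_i(y)&=\delta^{-2}\big[V_i(X_i+\delta y)-V_*(t_i,X_i)-hW(t_i,X_i)-\delta\langle p_i,y\rangle\big].\end{aligned}$$

Define $v_i^j$ like $v_i$, with $V_i$ replaced by the function $V_i^{e_j}$ of Lemma 4. Lemmas 3 and 4, Lipschitz continuity of $W$, and (9) give

$$v_i-w_i=o(1),\qquad v_i^j-v_i=o(h),\qquad\partial_{e_j}^{d+1}v_i^j=o(\tau_k).\tag{10}$$

We have $w_i(0)=0$ and $\nabla w_i(0)=0$. The gradients $\nabla w_i$ share one Lipschitz constant on the balls $\|y\|\le1/\delta$. Hence, for any choice of indices $i=i(k)$, a subsequence of $w_i$ converges in $C^1_{\rm loc}(\mathbb R^n)$ to a function $w$ with globally Lipschitz gradient.

By (10), $\partial_1^{d+1}w=0$ in the sense of distributions. So $w$ and $\nabla w$ are polynomials in $y_1$. A globally Lipschitz polynomial is affine, and therefore

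$$\text{for every such limit }w,\ \nabla w\text{ is affine in }y_1.\tag{11}$$

On bounded segments parallel to $e_j$, both $v_i^j$ and its derivative of order $d+1$ are bounded. By the interpolation inequality for intermediate derivatives, its second derivative is bounded too. On these segments $v_i^j-w_i$ is thus $o(1)$ and has a uniformly Lipschitz derivative. It follows that $\partial_{e_j}(v_i^j-w_i)=o(1)$. In the original variables, for $x=X_i+O(\delta)$ and $a=O(h)$, this yields

$$V_i(x+ae_j)-V_i(x)=a\langle e_j,\nabla V_*(t_i,x)\rangle+o(\delta)|a|+O(\rho).\tag{12}$$

*Step 2: the rescaled Bellman equation.* Let $x=X_i+\delta y$ and $\bar x=x+hF(t_i,x,\bar u_i)$. Abbreviate $\mathcal H(u)=\mathcal H(t_i,x,\nabla V_*(t_i,x),u)$. Change $\bar u_i$ into $u$ one coordinate at a time, and apply (12) to $V_{i+1}$. Since $h=o(\delta)$, we get

$$\begin{aligned}V_{i+1}(x+hF(t_i,x,u))-hL(t_i,x,u)={}&V_{i+1}(\bar x)-hL(t_i,x,\bar u_i)+h[\mathcal H(u)-\mathcal H(\bar u_i)]\\&+o(h\delta)\|u-\bar u_i\|+O(\rho).\end{aligned}$$

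The maximizer $u_*(t_i,x)$ of $\mathcal H$ is within $O(\delta)$ of $\bar u_i$. By (2) and (9), the last two terms change the maximum over $u$ by $o(h\delta^2)$. Completing squares gives

$$\max_{u\in U}\mathcal H(u)-\mathcal H(\bar u_i)=\sum_jr_j\big[(s_j-\bar u_{i,j})^2-\operatorname{dist}(s_j,[\alpha_j,\beta_j])^2\big],\tag{13}$$

where $r_j$ and $s_j$ are evaluated at $(t_i,x)$.

Let $J$ be the set of $j\ne1$ with $\alpha_j<s_j(t_*,x_*)<\beta_j$. Put

$$\ell_{ij}(y)=\frac{s_j(t_i,X_i+\delta y)-s_j(t_i,X_i)}\delta,$$

$$N_i(y)=r_1(t_i,X_i)\min\{\ell_{i1}(y),0\}^2+\sum_{j\in J}r_j(t_i,X_i)\,\ell_{ij}(y)^2.$$

The terms of (13) with $j\notin J\cup\{1\}$ vanish. Both $s_1(t_i,X_i)$ and $\bar u_{i,1}$ equal $\beta_1+o(\delta)$. Hence (13) equals $\delta^2N_i(y)+o(\delta^2)$.

Write $\bar x=X_{i+1}+\delta(y+hB_i(y))$, where

$$B_i(y)=\delta^{-1}\big[F(t_i,X_i+\delta y,\bar u_i)-(X_{i+1}-X_i)/h\big].$$

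We have $X_{i+1}-X_i=hF(t_i,X_i,\bar u_i)+O(h^2)$. So the fields $B_i$ are bounded in $C^2_{\rm loc}$, and $B_i(y)=A_iy+o(1)$ with the bounded matrices $A_i=F_x(t_i,X_i,\bar u_i)$.

By Taylor's formula, $\langle p_{i+1},\bar x\rangle-hL(t_i,x,\bar u_i)$ is a quadratic polynomial in $y$ up to $O(h\delta^3)$. Inserting these facts into (8) and dividing by $\delta^2$, we obtain

$$v_i(y)=v_{i+1}(y+hB_i(y))+hN_i(y)+\Pi_i(y)+o(h),\tag{14}$$

where $\Pi_i$ is a polynomial of degree at most two.

*Step 3: a test function.* Let $\Lambda$ be a Lipschitz constant of $s_1$ in $\mathcal O$. Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi^{(d-2)}=1$ on $[-\Lambda/b_0,\Lambda/b_0]$. Choose a smooth probability density $\psi$ supported in the unit ball of $\mathbb R^{n-1}$; this factor is omitted if $n=1$. Define

$$\Psi(y)=\varphi^{(d+1)}(y_1)\psi(y'),\qquad I_i=\int v_i\Psi\,dy.$$

Integration against $\Psi$ annihilates every function that is a polynomial of degree at most two in $y_1$. Replacing $v_i$ by $v_i^1$ and integrating by parts, we get from (9) and (10) that

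$$I_i=o(\tau_k).\tag{15}$$

The change of variables $y\mapsto y+hB_i(y)$, which needs only local boundedness of $v_{i+1}$, gives

$$\begin{aligned}\int\big[v_{i+1}(y+hB_i(y))-v_{i+1}(y)\big]\Psi\,dy&=-h\int v_{i+1}\operatorname{div}(B_i\Psi)\,dy+O(h^2)\\&=h\int\langle\nabla w_{i+1},A_iy\rangle\Psi\,dy+o(h).\end{aligned}$$

In the second line we replaced $v_{i+1}$ by $w_{i+1}$ using (10) and integrated by parts. By (11), every subsequential limit of $\langle\nabla w_{i+1},A_iy\rangle$ has degree at most two in $y_1$. The last integral therefore tends to zero uniformly in $i$. Now (14) gives

$$I_i-I_{i+1}=h\int N_i\Psi\,dy+o(h).\tag{16}$$

*Step 4: the contribution of saturation.* Up to $O(\delta)$, the function $\ell_{ij}$ is the sum of a linear function of $y$ with bounded coefficients and

$$\frac{\langle g_j(t_i,X_i),\nabla w_i(y)\rangle}{2r_j(t_i,X_i)}.$$

Take any indices $i(k)$, and pass to a subsequence along which $w_i$, $\ell_{ij}$, and all these coefficients converge. By (11), the limits $\ell_j$ are affine in $y_1$. In particular, $\int\ell_j^2\Psi\,dy=0$.

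By item 3 of $(C_\theta)$,

$$\ell_1(y)=b(y')\big(y_1-y_1^0(y')\big),\qquad |b(y')|\ge b_0.$$

Since $s_1$ is continuous and $\mathcal O$ is convex, the sign of $b$ is the same for all $y'$ and all subsequences. Also $|\ell_1(0,y')|\le\Lambda\|y'\|$, so $|y_1^0|\le\Lambda/b_0$ on the support of $\psi$.

The third derivative of $\min\{\ell_1,0\}^2$ in $y_1$ is the point mass at $y_1^0$ with weight $-2b|b|$. Three integrations by parts give

$$\int\min\{\ell_1,0\}^2\Psi\,dy=2\int b|b|\,\varphi^{(d-2)}(y_1^0)\,\psi\,dy'=2\int b|b|\,\psi\,dy'.$$

This number has a fixed sign and absolute value at least $2b_0^2$. Consequently, for large $k$, all the integrals $\int N_i\Psi\,dy$ have the same sign and are bounded away from zero.

Since $h=o(\tau_k)$, the interval $[t_*,t_*+\tau_k]$ contains at least $\tau_k/(2h)$ consecutive steps. Summing (16) over them shows that the first and last values of $I_i$ differ by at least $c\tau_k$. This contradicts (15). ∎

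**Proof of Theorem 3.** Following Plaksin & Martyanov (2022), take

$$Q=V_*+h\big[\mathcal H(t,x,\nabla V_*,u)-H(t,x,\nabla V_*)\big]\in\mathbb Q_{\rm fix}.$$

By (4), the expression inside the absolute value in (1) equals

$$V_*+h\,\partial_tV_*+h\langle\nabla V_*,F\rangle-V_*(t+h,x+hF).$$

It is $O(h^2)$, because both $\nabla V_*$ and $\partial_tV_*=-H$ are locally Lipschitz.

For the lower bound, suppose that $\rho_k(Q)=o(h^2)$ along a sequence of functions in $\mathbb Q_{\rm fix}$. For these functions $Q+hL$ is affine in $u$, so Lemma 4 applies with $d=1$. Let $t$ be the time of the given segment and choose $t_i\to t$. By Lemmas 3 and 4, $V_i^e\to V_*(t,\cdot)$ and $\partial_e^2V_i^e\to0$ uniformly on the segment. Hence $V_*$ is affine on it, contrary to the assumption. ∎

**Proof of Theorem 4.** Assumption (A1) is immediate. All four problems have $f=Ax$, $g=g(t)$, $q=0$, constant $r$, and $\sigma(x)=-\|Dx-x^\circ\|^2$ for a matrix $D$ and a vector $x^\circ$. Put $E(t)=De^{A(T-t)}$ and

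$$\Gamma_t(\pi)=\frac{\|\pi\|^2}4+\int_t^T\max_{u\in U}\big(\langle\pi,E(\tau)g(\tau)u\rangle-u^Tru\big)\,d\tau .$$

We claim that

$$V_*(t,x)=\min_\pi\big[\langle\pi,E(t)x-x^\circ\rangle+\Gamma_t(\pi)\big].$$

The inequality "$\le$" follows from $-\|y\|^2\le\langle\pi,y\rangle+\|\pi\|^2/4$. For the minimizing $\pi$, use the control that maximizes the integrand. The first-order condition reads $\pi=-2(DX(T)-x^\circ)$, so this control gives equality.

The function $\Gamma_t$ is uniformly strongly convex, and $\nabla\Gamma_t(\pi)$ is Lipschitz in $(t,\pi)$. The minimizer solves $\nabla\Gamma_t(\pi)=x^\circ-E(t)x$ and is therefore locally Lipschitz in $(t,x)$. By the envelope theorem, $V_*$ is continuously differentiable and $\nabla V_*=E^T\pi$. This proves (A2).

If $\pi,\pi'$ are the minimizers at $x,x'$, then

$$\langle\nabla V_*(t,x)-\nabla V_*(t,x'),x-x'\rangle\le-\tfrac12\|\pi-\pi'\|^2\le-c\|E(t)(x-x')\|^2.$$

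In each problem the columns of $g$ are nonzero and have constant directions $e_j$, and $E(t)e_1\ne0$ for all $t$. Thus items 2 and 3 of the contact condition hold near every interior point of $S$, and so do the hypotheses of Theorem 3.

Solving the closed-loop equation backward shows that every point is the endpoint $X(T)$ of an optimal trajectory. By (5), along this trajectory

$$s_j(\tau,X(\tau))=-\langle E(\tau)g_j(\tau),DX(T)-x^\circ\rangle/r_j .$$

It remains to verify $(M_\theta)$ when $\theta>0$, and item 1 of $(C_\theta)$ at an interior point of $S$. In the first three problems we take $t_*=1/2$ and use that $S(t)$ contains the ball of radius $2$.

*Integrator.* The optimal trajectory from $z$ is $X(t)=2-t$, and $s_1\equiv-1$ along it. Changing the sign of the control gives $(C_0)$.

*Variable gain.* Here $s_1=-g(\tau)X(T)$ and $1/2\le g\le3/2$. For $X(T)=-1$ we have $s_1-1=(\tau-\frac12)^l$ and $|X(1/2)|\le7/4$, which gives $(C_{1/l})$. On any trajectory, the inequality $\big||s_1|-1\big|\le\varepsilon\le1/2$ forces $|X(T)|\ge1/3$. It then confines $(\tau-\frac12)^l$ to an interval of length at most $6\varepsilon$. The corresponding times have measure $O(\varepsilon^{1/l})$, which gives $(M_{1/l})$.

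*Harmonic oscillator.* Here $s_1=\|X(T)\|\cos(\tau-\tau_0)$, and every amplitude and phase occur. Amplitude $1$ and $\tau_0=1/2$ give $(C_{1/2})$, since $\|X(1/2)\|\le3/2$. The inequality $\big||s_1|-1\big|\le\varepsilon\le1/2$ forces the amplitude to be at least $1/2$. It then confines the cosine to two intervals of length at most $4\varepsilon$. The corresponding times have measure $O(\sqrt\varepsilon)$, which gives $(M_{1/2})$.

*Target problem.* Take $X(T)=(-0.001,0,2,2,0,0)$. The first row of $A$ is zero, so $s_1\equiv1$ and $s_2\equiv0$ along this trajectory. Since $c_{fg}\ge1$, the radius of $S(T)$ is at least $e^{10}-1$. Hence $(t_*,X(t_*))$ is an interior point of $S$ for $t_*<T$ close to $T$, and $(C_0)$ holds.

The stated orders now follow from Theorems 1–3. ∎
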